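# UNIFORM GAUSSIAN APPROXIMATION OF THE SEMI-RECURSIVE CONDITIONAL DISTRIBUTION ESTIMATOR UNDER STRONG MIXING: THE RATE UP TO A LOGARITHMIC FACTOR

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We couple the whole semi-recursive kernel estimator of the conditional distribution function, at a fixed functional point, with a Brownian bridge in the supremum norm. We assume strong mixing at any polynomial rate, a Hölder model, a joint small ball bound, and standard conditions on kernels and bandwidths. The non-asymptotic error bound consists of a bias term, a sampling term and an explicit dependence term. For nonincreasing kernels, the last two are optimal in the worst case up to a power of the logarithm of the local sample size. The bias term is optimal under a further non-degeneracy condition.

2020 *Mathematics Subject Classification.* 62G05, 62G20, 60F17.

*Key words and phrases.* Semi-recursive kernel estimator, conditional distribution function, functional data, strong mixing, coupling, Brownian bridge.

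## 1. INTRODUCTION

Kernel methods for curve-valued covariates are surveyed by Ferraty and Vieu [16]. The estimator of the conditional distribution function was studied in this setting by Ferraty, Laksaci and Vieu [15]. Pointwise asymptotic normality under strong mixing was obtained by Masry [22] for regression, and by Ezzahrioui and Ould-Saïd [14] for conditional quantiles.

Recursive kernel estimation goes back to Wolverton and Wagner [29]. Central limit theorems under strong mixing are due to Roussas and Tran [26] and Amiri [1], and functional covariates were treated by Amiri, Crambes and Thiam [2]. Merai [23] recently proved asymptotic normality for a family of recursive conditional distribution estimators with independent real data. Our starting point is the theorem of Bouadjemi [4]. It states the asymptotic normality of the semi-recursive estimator $\widehat F^x(y)$ for mixing functional data, at one value of $y$ and without a rate.

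Less is known about the whole curve $y\mapsto\widehat F^x(y)$. For independent data, see Stute [28] for weak convergence, and Horváth and Yandell [18] and Einmahl and Mason [13] for Gaussian couplings. Weak convergence under mixing is proved by Bouzebda and Nemouchi [5] and, for conditional tails, by Bladt, Glargaard and Henningsen [3]. Kuffner, Lee and Young [21] give rates of normal approximation under strong mixing for a density estimator at one point. Dedecker, Merlevède and Rio [10] give strong approximations for the non-localized empirical process of a dependent sequence. We know of no earlier rate of Gaussian coupling for the conditional empirical process under strong mixing.

Our contribution is to determine this rate up to a logarithmic factor. Let $p$ be the probability of the last smoothing ball and $N=np$. Suppose that the mixing coefficients are $O(k^{-a})$ with $a>0$, and that two observations both fall in a ball of probability $\phi$ with probability $O(\phi^{1+\theta})$. Under the hypotheses of Section 3, and apart from the bias, the uniform error is at most of order
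$$(\log N)^{5/2}\big(N^{-1/2}+\sqrt{\delta_n}\big),\qquad \delta_n=p^{\theta}\min\{p^{-(1+\theta)/a},\,n^{1/(a+1)}\}.$$
For nonincreasing kernels, neither $N^{-1/2}$ nor $\min(1,\sqrt{\delta_n})$ can be improved uniformly over the model.

The main step replaces the dependent sample by an independent one without discarding separating blocks. We couple the first visit to the ball in each block, through a transport plan that serves all thresholds at once. Blockwise coupling by Kantorovich–Rubinstein duality is used in [10], and dyadic second moment bounds under strong mixing in Rio [25, Chapter 7]. Other borrowed tools are credited where they occur.

Section 2 presents the model and Section 3 the results. The Appendix contains the proofs of the lemmas and of the lower bound.

## 2. MODEL AND NOTATIONS

**Definition 2.1.** *The strong mixing coefficients of a sequence $(Z_i)$ are*
$$\alpha(k)=\sup_m\sup\big\{|P(E\cap E')-P(E)P(E')|:\ E\in\sigma(Z_i,i\le m),\ E'\in\sigma(Z_i,i\ge m+k)\big\}.$$

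Let $(X_i,Y_i)$ be strictly stationary with values in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space, and let $\alpha(k)$ denote its mixing coefficients. Fix $x\in\mathcal F$ and a regular version $F^{x'}(y)=P(Y\le y\mid X=x')$. Write $B(x,r)=\{x':d(x,x')\le r\}$ and $\phi_x(r)=P(X\in B(x,r))$.

For positive bandwidths $a_i,b_i$, $1\le i\le n$, set
$$K_i=K(a_i^{-1}d(x,X_i)),\qquad H_i(y)=H(b_i^{-1}(y-Y_i)).$$
The semi-recursive estimator of [4] is
$$\widehat F^x(y)=\frac{\sum_{i=1}^nE[K_i]^{-1}K_iH_i(y)}{\sum_{i=1}^nE[K_i]^{-1}K_i}.$$
Our bounds are for fixed $n$, so the bandwidths may depend on $n$. Constant bandwidths give the estimator of [15].

Put $p_i=\phi_x(a_i)$, $p=p_n$, $N=np$, and
$$G_i=\frac{pK_i}{E[K_i]},\qquad D=\sum_{i=1}^nG_i,\qquad Q=\sum_{i=1}^nG_i^2,\qquad V=E[Q].$$
We study the normalized and the Studentized errors
$$T_n(y)=\frac{N}{\sqrt V}\big(\widehat F^x(y)-F^x(y)\big),\qquad \widetilde T_n(y)=\frac{D}{\sqrt Q}\big(\widehat F^x(y)-F^x(y)\big).$$
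Both are set to $0$ when $D=0$. Their distance to the Gaussian limit is
$$\Delta(T)=\inf_{\mathbb B}E\Big[\min\Big(1,\sup_{y\in\mathbb R}\big|T(y)-\mathbb B(F^x(y))\big|\Big)\Big],$$
where $\mathbb B$ runs over the standard Brownian bridges defined on extensions of the probability space.

Unless stated otherwise, $C$ and $c$ are positive constants that depend only on the numbers $a$ and $A$ below.

## 3. THE MAIN RESULT

Let $A\ge1$, $a>0$, $\beta_1>0$ and $\beta_2,\theta\in(0,1]$. We use the following hypotheses.

**(H1)** $\phi_x(r)>0$ for all $r>0$.

**(H2)** $|F^{x'}(t)-F^x(y)|\le A\big(d(x,x')^{\beta_1}+|t-y|^{\beta_2}\big)$ for all $x'\in\mathcal F$ and $t,y\in\mathbb R$.

**(H3)** $a_1\ge\dots\ge a_n$, and $p_i\le Ap_j$ whenever $i\le j\le\min(2i,n)$.

**(H4)** $H$ is a distribution function with $\int|t|^{\beta_2}dH(t)\le A$. The kernel satisfies $0\le K\le\mathbf 1_{[0,1]}$ and $E[K_i]\ge p_i/A$.

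**(H5)** $\alpha(k)\le Ak^{-a}$ for all $k\ge1$.

**(H6)** $P\big(X_i\in B(x,r),\,X_j\in B(x,r)\big)\le A\phi_x(r)^{1+\theta}$ for all $i\ne j$ and $r>0$.

If (H2) holds for $x'$ near $x$, it holds for all $x'$ with a larger $A$. For a nonincreasing sequence $(a_i)$, (H3) follows from the condition of [4] that $n^{-1}\sum_ip_n/p_i$ has a positive limit. Indeed, that condition bounds $p_{\lfloor(1-\kappa)n\rfloor}/p_n$ for some $\kappa>0$, and one iterates. We need no regular variation of $\phi_x$.

Hypothesis (H6) is of the type used in [16]. The theorem of [4] refers to a sixth hypothesis that is not stated there, and some condition on pairs is needed. Consider the geometrically mixing chain that repeats its last value with probability $1/2$ and otherwise draws a new one. With constant bandwidths, its lag $k$ covariances are $2^{-k}$ times the variance, so the asymptotic variance is tripled.

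Define
$$r_n=\frac1n\sum_{i=1}^n\big(a_i^{\beta_1}+b_i^{\beta_2}\big),\qquad \delta_n=p^{\theta}\min\big\{p^{-(1+\theta)/a},\,n^{1/(a+1)}\big\}.$$

**Theorem 3.1.** *(Uniform Gaussian approximation) Assume (H1)–(H6) and $N\ge2$. Then, for $T=T_n$ and for $T=\widetilde T_n$,*
$$\Delta(T)\le C\Big\{\sqrt N\,r_n+(\log N)^{5/2}\big(N^{-1/2}+\sqrt{\delta_n}\big)\Big\}.$$

For the converse, put
$$r_n'=\frac1n\sum_{i=1}^n\frac{E[K_i\min(1,d(x,X_i)^{\beta_1})]}{E[K_i]}.$$

**Theorem 3.2.** *(Lower bound) Fix the law of $X$, the functions $K,H$ and the bandwidths. Suppose that (H1), (H3) and (H4) hold with $A\ge9$, and that $K$ is nonincreasing on $[0,\infty)$. Let $\mathcal P$ be the class of stationary sequences with this law of $X$ that satisfy (H2), (H5) and (H6). There is $n_0=n_0(a,\theta,A)$ such that, if $N\ge n_0$ and $p\le1/n_0$, then for $T=T_n$ and for $T=\widetilde T_n$,*
$$\sup_{\mathcal P}\Delta(T)\ge c\min\big\{1,\ \sqrt N\,r_n'+N^{-1/2}+\sqrt{\delta_n}\big\}.$$

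The two theorems match, up to the factor $(\log N)^{5/2}$, in two situations:

- the bias term $\sqrt Nr_n$ is at most of order $N^{-1/2}+\sqrt{\delta_n}$;
- $r'_n$ is of the order of $r_n$, which holds if $b_i^{\beta_2}\le a_i^{\beta_1}\le1$ and $E[K_id(x,X_i)^{\beta_1}]\ge c\,a_i^{\beta_1}E[K_i]$ for all $i$.

**Corollary 3.3.** *Assume (H1)–(H6) with fixed constants, and let $N\to\infty$, $\sqrt Nr_n\to0$ and $\delta_n\log^5N\to0$.*

*(i) If $V/N\to v$, then $\sqrt N(\widehat F^x-F^x)$ can be coupled with $\sqrt v\,\mathbb B\circ F^x$ so that the uniform distance tends to $0$ in probability. In particular, for each $y$,*
$$\sqrt N\big(\widehat F^x(y)-F^x(y)\big)\xrightarrow{\mathcal D}\mathcal N\big(0,\,vF^x(y)(1-F^x(y))\big).$$

*(ii) For each $z>0$, the band $\widehat F^x(y)\pm z\sqrt Q/D$ contains $F^x(y)$ for all $y$ with probability tending to $P(\sup|\mathbb B|\le z)$.*

Under the regular variation conditions of [4], the limit in (i) is the one stated there.

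**Remarks.**

(a) Take $\theta=1$ and $p=n^{-\gamma}$ with $0<\gamma<1$. Then $\delta_n\to0$ if and only if $a>2$ or $\gamma>1/(a+1)$. The dependence term is $O(N^{-1/2})$ if and only if $\gamma\ge(a+2)/(2a+2)$.

(b) With exponentially small ball probabilities, undersmoothing typically forces $N=n^{o(1)}$. In that case $N\delta_n\to0$ as soon as $\theta(a+1)>1$. For $\theta=1$, every $a>0$ then gives the same bound as independence.

(c) For $\theta=1$, the quantity $p^{1-2/a}$ in $\delta_n$ also appears in the pointwise bound of [21, Theorem 1]. For the coupling of the whole curve, Theorem 3.2 shows that one must pay $\sqrt{\delta_n}$.

(d) The exponent $5/2$ is not claimed to be optimal. Theorem 3.2 is a worst-case statement, and its examples depend on $n$.

*Proof.* (Proof of Theorem 3.1) Since $\Delta\le1$, we may assume $\delta_n<1$. Put
$$J=\lceil\log_2N\rceil,\qquad M=2^J,\qquad q=p^{1+\theta},\qquad\rho_n=1+\sqrt{N\delta_n}.$$
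We enlarge the probability space with independent uniform variables when needed, and we glue couplings by the transfer theorem [19, Theorem 6.10].

By (H4), $0\le G_i\le A(p/p_i)\mathbf 1\{X_i\in B(x,a_i)\}$ and $EG_i=p$. The Cauchy–Schwarz inequality gives $EG_i^2\ge p^2/p_i$. With (H3), this yields
$$N/(2A)\le V\le AN.\tag{3.1}$$

Let $(\xi_i)$ be independent uniform variables, independent of the data, and set
$$U_i=(1-\xi_i)F^{X_i}(Y_i-)+\xi_iF^{X_i}(Y_i).$$
Then $U_i$ is uniform and independent of $X_i$. Almost surely, for all $y$, we have $Y_i\le y$ if and only if $U_i\le F^{X_i}(y)$; see [27]. The sequence $(X_i,U_i)$ still satisfies (H5), by [6, Theorem 5.1].

Put
$$S(y)=\sum_iG_i\big(H_i(y)-F^x(y)\big),\qquad S_0(u)=\sum_iG_i\big(\mathbf 1\{U_i\le u\}-u\big).$$
Then $T=S/\Omega$, with $\Omega=\sqrt VD/N$ for $T_n$ and $\Omega=\sqrt Q$ for $\widetilde T_n$.

Let $(G_i^*,U_i^*)$ be the independent pairs given by Lemma 3.4 below with $W_i=G_i$, and define $S_0^*,D^*,Q^*$ from them. Let $\mathbb B$ be the bridge of Lemma 3.6. With $u=F^x(y)$, we use the decomposition
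$$\begin{aligned}T(y)-\mathbb B(u)=\frac1\Omega\Big\{&[S(y)-S_0(u)]+[S_0(u)-S_0^*(u)]\\&+[S_0^*(u)-\sqrt{Q^*}\,\mathbb B(u)]+[\sqrt{Q^*}-\Omega]\,\mathbb B(u)\Big\}.\end{aligned}\tag{3.2}$$

By Lemmas 3.4–3.6, the suprema of the first three brackets have total expectation at most $C(Nr_n+J^{5/2}\rho_n)$. By Lemma 3.7 and (3.1), $P(\Omega<\sqrt V/2)\le CJ^{3/2}N^{-1/2}$. Also $P(\sup|\mathbb B|>\sqrt J)\le2e^{-2J}\le2/N$.

Outside these two events, the last term in braces is at most $\sqrt J|\sqrt{Q^*}-\Omega|$. By Lemma 3.7, this has expectation at most $CJ^2$. Therefore
$$\Delta(T)\le CN^{-1/2}\big(Nr_n+J^{5/2}\rho_n\big),$$
which is the stated bound. □

The following lemmas hold under the hypotheses of Theorem 3.1, with $\delta_n<1$.

**Lemma 3.4.** *Let $W_i=g_i(X_i)$, where $0\le g_i\le A^2(p/p_i)\mathbf 1_{B(x,a_i)}$. One can construct independent pairs $(W_i^*,U_i^*)$, $1\le i\le n$, each distributed as the corresponding $(W_i,U_i)$, such that*
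$$E\sup_{0\le u\le1}\Big|\sum_{i=1}^n\big(W_i\mathbf 1\{U_i\le u\}-W_i^*\mathbf 1\{U_i^*\le u\}\big)\Big|\le CJ^{3/2}\rho_n.$$

**Lemma 3.5.** *We have $E\sup_y|S(y)-S_0(F^x(y))|\le C(Nr_n+J^{5/2}\rho_n)$.*

**Lemma 3.6.** *There is a Brownian bridge $\mathbb B$ with $E\sup_u|S_0^*(u)-\sqrt{Q^*}\,\mathbb B(u)|\le CJ^2$.*

**Lemma 3.7.** *For both choices of $\Omega$, we have $E|\Omega-\sqrt V|+E|\sqrt{Q^*}-\sqrt V|\le CJ^{3/2}$.*

*Proof.* (Proof of Corollary 3.3) Theorem 3.1 gives $\Delta(T_n)\to0$ and $\Delta(\widetilde T_n)\to0$, and the proof above gives $P(D=0)\to0$. Part (i) follows. For (ii), $F^x$ is continuous by (H2), so $\sup_y|\mathbb B(F^x(y))|=\sup|\mathbb B|$. This variable has a continuous law. □

## 4. APPENDIX

We begin with three auxiliary results. The first is a known Hilbert space covariance inequality; see Dehling and Philipp [11].

**Lemma 4.1.** *Let $\mathcal A,\mathcal A'$ be finite $\sigma$-fields with strong mixing coefficient $\alpha$. Let $Z,Z'$ be vectors in a Euclidean space, measurable for $\mathcal A$ and $\mathcal A'$ respectively. Then*
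$$|E\langle Z,Z'\rangle-\langle EZ,EZ'\rangle|\le8\alpha\|Z\|_\infty\|Z'\|_\infty,$$
$$E|E(Z'\mid\mathcal A)-EZ'|\le8\min\big\{\alpha\|Z'\|_\infty,\ \sqrt{\alpha E|Z'|^2}\big\}.$$

*Proof.* Let $m_{st}=P(E_s\cap E'_t)-P(E_s)P(E'_t)$, where $E_s$ and $E'_t$ run over the atoms. For all signs $\varepsilon_s,\varepsilon'_t$, we have $|\sum m_{st}\varepsilon_s\varepsilon'_t|\le4\alpha$. Grothendieck's inequality [24] allows the signs to be replaced by vectors of norm at most $1$, at the cost of a factor less than $2$. This proves the first bound.

Taking for $Z$ the direction of $E(Z'\mid\mathcal A)-EZ'$ gives the bound $8\alpha\|Z'\|_\infty$. Truncating $Z'$ at norm $t$ then gives $8\alpha t+2E|Z'|^2/t$, and we optimize in $t$. □

The second is the usual exponential supermartingale argument.

**Lemma 4.2.** *(i) For $u$ in a set of $M$ elements, let $d_k(u)$ be martingale differences bounded by $b$, for a common filtration. Suppose that their conditional variances are at most $v_k$, where $v_k$ is predictable and does not depend on $u$. Then*
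$$E\max_u\Big|\sum_kd_k(u)\Big|\le C\Big\{\Big(J\sum_kEv_k\Big)^{1/2}+bJ\Big\}.$$

*(ii) Consider at most $M$ sums, each made of independent $[0,b]$-valued terms and each with mean at most $\mu$. Their maximum has mean at most $2\mu+b\log M$.*

*Proof.* Let $0<s\le1/b$. Since $e^t\le1+t+t^2$ for $|t|\le1$, we have $E\exp(\pm s\sum d_k(u)-s^2\sum v_k)\le1$. Summing over $u$ and the two signs, Jensen's inequality bounds the left side of (i) by $s\sum Ev_k+s^{-1}\log(2M)$. Now optimize in $s$.

For (ii), each sum $Z$ satisfies $Ee^{Z/b}\le e^{2\mu/b}$, and we apply Jensen's inequality again. □

Let $\Gamma=\{0,1/M,\dots,(M-1)/M\}$ and $o=(0,0)$. Dyadic intervals are the sets $[j2^{-l},(j+1)2^{-l})\subset[0,1)$ with $0\le l\le J$. *Thresholds* are the points $u\in\{1/M,\dots,1\}$.

For a signed measure $\sigma$ on $\Gamma$, put $|\sigma|_*^2=\sum_I\sigma(I)^2$, where $I$ runs over the dyadic intervals. Each point lies in $J+1$ such intervals, and for a threshold $u$ the set $[0,u)$ is a disjoint union of at most $J$ of them. Hence
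$$\max_u|\sigma([0,u))|\le\sqrt J\,|\sigma|_*,\qquad|\sigma|_*\le\sqrt{J+1}\,|\sigma|(\Gamma).\tag{4.1}$$

For a signed measure $\sigma$ of total mass zero on $\Gamma^2$, put
$$\|\sigma\|=\sum_{m\ne o}|\sigma\{m\}|,\qquad|\sigma|_{**}^2=\sum_{I,I'}\sigma(I\times I')^2,\qquad\tau(\sigma)=\sup_{f,\chi}\int f(s,\chi(v))\,d\sigma(s,v).$$
Here $I,I'$ run over the dyadic intervals, $\chi:\Gamma\to[0,1]$ is nondecreasing, and $f$ is $1$-Lipschitz on $[0,1]^2$ for the $\ell^1$ distance. The functional $\tau$ is subadditive.

**Lemma 4.3.** *(i) Any two probability measures $\nu,\nu^*$ on $\Gamma^2$ have a coupling $((s,v),(s^*,v^*))$ such that, for every threshold $u$,*
$$E\big|s\mathbf 1\{v<u\}-s^*\mathbf 1\{v^*<u\}\big|\le\tau(\nu-\nu^*).$$

*(ii) We have $\tau(\sigma)\le2\|\sigma\|$ and $\tau(\sigma)\le3J|\sigma|_{**}+4\|\sigma\|/M$.*

*Proof.* (i) The integrand is at most
$$c_u=|s-s^*|+|\mathbf 1\{v<u\}-\mathbf 1\{v^*<u\}|.$$
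By the finite-dimensional minimax theorem, the minimum over couplings of $\max_uEc_u$ equals the maximum, over probability measures $\mu$ on the thresholds, of the minimum over couplings of $E\int c_u\,d\mu(u)$.

With $\chi(v)=\mu\{u:u\le v\}$, we have $\int c_u\,d\mu=|s-s^*|+|\chi(v)-\chi(v^*)|$. Kantorovich–Rubinstein duality bounds the minimal expected cost by $\tau(\nu-\nu^*)$.

(ii) For the first bound, subtract the value of the integrand at $o$. The oscillation of $f$ is at most $2$.

For the second, we adapt the dyadic bound for transport costs (see [17]). Partition $[0,1]^2$ into $4^l$ dyadic squares, and let $f_l$ be the value of $f$ at the lower left corner of the relevant square. Then $f_0$ is constant, $|f_l-f_{l-1}|\le2^{1-l}$ and $|f-f_J|\le2/M$. Since $|\sigma|(\Gamma^2)\le2\|\sigma\|$, the remainder $f-f_J$ contributes at most $4\|\sigma\|/M$.

The preimages of the squares of level $l$ under $(s,v)\mapsto(s,\chi(v))$ are disjoint rectangles $R$. The first side of each is a dyadic interval of level $l$. The second is an interval of $\Gamma$, hence a disjoint union of at most $2J$ dyadic intervals. So level $l$ contributes at most
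$$2^{1-l}\sum_R|\sigma(R)|\le2\Big(\sum_R\sigma(R)^2\Big)^{1/2}\le2\Big(2J\sum_{|I|=2^{-l}}\sum_{I'}\sigma(I\times I')^2\Big)^{1/2}.$$
Summing over $1\le l\le J$ by the Cauchy–Schwarz inequality gives at most $2\sqrt2J|\sigma|_{**}$. □

*Proof.* (Proof of Lemma 3.4)

**Step 1: blocks and discretization.** Let $\ell=\lceil\min(q^{-1/a},n^{1/(a+1)})\rceil$, so that $\ell\le n$. Either $\ell\ge q^{-1/a}$, and then $\alpha(\ell)\le Aq$, or $\ell\ge n^{1/(a+1)}$, and then $n\alpha(\ell)/\ell\le A$. In both cases
$$n\ell q+n\alpha(\ell)/\ell\le C\rho_n^2.\tag{4.2}$$

Split $\{1,\dots,n\}$ into at most $2n/\ell$ blocks $I_k=((k-1)\ell,k\ell]$, the last one possibly shorter. Since $EW_i\le A^2p$, the first two blocks contribute at most $C\ell p\le C\sqrt{n\ell q}$ under any coupling. From now on, $k\ge3$.

Put $\pi_k=p_{(k-2)\ell+1}$ and $\gamma_k=2A^4p/\pi_k$. Applying (H3) twice gives $W_i<\gamma_k$ for $i\in I_k$. Since $\pi_k\ge p$ and $\theta\le1$,
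$$\gamma_k\le C,\qquad\gamma_k\pi_k\le Cp,\qquad\gamma_k^2\pi_k^{1+\theta}\le Cq.\tag{4.3}$$

For $i\in I_k$, round $W_i/\gamma_k$ and $U_i$ down to points $s_i$ and $v_i$ of $\Gamma$. Define the mark $\zeta_i=(s_i,v_i)$ if $s_i>0$, and $\zeta_i=o$ otherwise. In the first two blocks, set $\zeta_i=o$. Replacing $W_i$ by $\gamma_ks_i$ costs at most $\sum_k\ell\gamma_k\pi_k/M\le C$ in expectation. Rounding $U_i$ does not change $\mathbf 1\{U_i<u\}$ at the thresholds.

For distinct $i,j\in I_{k-1}\cup I_k$, (H3) and (H6) give
$$P(\zeta_i\ne o)\le\pi_k,\qquad P(\zeta_i\ne o,\ \zeta_j\ne o)\le A\pi_k^{1+\theta}.\tag{4.4}$$

Let $m_k$ be the first mark different from $o$ in $I_k$, with $m_k=o$ if there is none. Write the random measure of the block as
$$\sum_{i\in I_k}\gamma_ks_i\delta_{v_i}=f_k+e_k,$$
where $f_k$ is the term coming from $m_k$ and $e_k$ collects the others. If $n_k$ is the number of marks different from $o$ in $I_k$, then $(n_k-1)_+^2\le n_k(n_k-1)$. By (4.1), (4.3) and (4.4),
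$$E(n_k-1)_+^2\le A\ell^2\pi_k^{1+\theta},\qquad|f_k|_*\le C\sqrt J,\qquad E|e_k|_*^2\le CJ\ell^2q.\tag{4.5}$$
Stars denote the same objects for independent pairs with the same marginal laws. They satisfy (4.4) and (4.5) as well.

**Step 2: the conditional law of the first mark.** Let $\mathcal A_k=\sigma(\zeta_i:i\le k\ell)$. This finite $\sigma$-field contains only the marks, not the full observations. Let $\nu_k$ and $\nu_k'$ be the conditional laws of $m_k$ given $\mathcal A_{k-1}$ and $\mathcal A_{k-2}$. Let $\bar\nu_k$ and $\nu_k^*$ be the laws of $m_k$ and $m_k^*$. We claim that
$$E\|\nu_k-\nu_k'\|\le C\big(\ell^2\pi_k^{1+\theta}+\alpha(\ell)\big).\tag{4.6}$$

Put $\psi(m)=\operatorname{sign}(\nu_k\{m\}-\nu'_k\{m\})$ for $m\ne o$, and $\psi(o)=0$. This is a function of the marks up to block $k-1$; set it to zero on configurations of probability zero. Let $\psi_0$ be the same function evaluated after replacing all marks of $I_{k-1}$ by $o$.

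Since $\psi_0$ is $\mathcal A_{k-2}$-measurable, $E\int\psi_0\,d(\nu_k-\nu_k')=0$. Moreover, $\psi=\psi_0$ outside the event $E_{k-1}$, where $E_j=\{m_j\ne o\}$. Therefore
$$\begin{aligned}E\|\nu_k-\nu'_k\|&=E\int(\psi-\psi_0)\,d(\nu_k-\nu_k')\\&\le2E\Big[\mathbf 1_{E_{k-1}}\big(P(E_k\mid\mathcal A_{k-1})+P(E_k\mid\mathcal A_{k-2})\big)\Big]\\&\le2P(E_{k-1}\cap E_k)+2P(E_{k-1})P(E_k)+2E|P(E_k\mid\mathcal A_{k-2})-P(E_k)|.\end{aligned}$$
Now (4.4) and Lemma 4.1 give (4.6).

Next, the vector $(\mathbf 1\{m_k\in I\times I'\})_{I,I'}$ has Euclidean norm $J+1$. Lemma 4.1 gives $E|\nu'_k-\bar\nu_k|_{**}\le CJ\alpha(\ell)$. Also $E\|\nu_k'-\bar\nu_k\|\le2\ell\pi_k$.

Finally, away from $o$, both $\bar\nu_k$ and $\nu_k^*$ are dominated by the measure $\sum_{i\in I_k}P(\zeta_i\in\cdot)$. The missing masses are $E(n_k-1)_+$ and $E(n_k^*-1)_+$. Thus $\|\bar\nu_k-\nu_k^*\|\le C\ell^2\pi_k^{1+\theta}$ by (4.5).

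Combining these bounds with Lemma 4.3(ii), we obtain
$$E\tau(\nu_k-\nu_k^*)\le C\big(\ell^2\pi_k^{1+\theta}+J^2\alpha(\ell)+\ell\pi_k/M\big).$$
By (4.2) and (4.3),
$$\sum_k\gamma_k^2E\tau(\nu_k-\nu_k^*)\le CJ^2\rho_n^2.\tag{4.7}$$

**Step 3: the coupling.** For each of the finitely many values of $\nu_k$, fix a coupling with $\nu_k^*$ as in Lemma 4.3(i). Using a new independent uniform variable, draw $m_k^*$ from its conditional law given $m_k$ under this coupling.

Let $\mathcal G_k$ be generated by $\mathcal A_k$ and the uniform variables used up to block $k$. Given $\mathcal G_{k-1}$, the law of $m_k$ is still $\nu_k$, and the law of $m_k^*$ is the deterministic measure $\nu_k^*$. Hence the $m_k^*$ are independent. By the transfer theorem, they are the first marks of independent pairs $(W_i^*,U_i^*)$ with the required laws.

Write $P_k=E(\cdot\mid\mathcal A_k)$. Since $E(f_k+e_k)=E(f_k^*+e_k^*)$, we have
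$$\sum_k(f_k+e_k-f_k^*-e_k^*)=R_1+R_2+R_3+R_4-R_5,$$
where
$$R_1=\sum_k\big(f_k-f_k^*-P_{k-1}f_k+Ef_k^*\big),\qquad R_2=\sum_k(P_{k-1}f_k-P_{k-2}f_k),$$
$$R_3=\sum_k(e_k-P_{k-2}e_k),\qquad R_4=\sum_k(P_{k-2}-E)(f_k+e_k),\qquad R_5=\sum_k(e_k^*-Ee_k^*).$$

**Step 4: the five sums.** Evaluated on $[0,u)$, the terms of $R_1$ are bounded $(\mathcal G_k)$-martingale differences. By the choice of the coupling, their conditional variances are at most $\gamma_k^2\tau(\nu_k-\nu_k^*)$ for every threshold $u$. Lemma 4.2(i) and (4.7) give
$$E\max_u|R_1([0,u))|\le CJ^{3/2}\rho_n.$$

The terms of $R_2$ are orthogonal. The $k$th has total variation at most $\gamma_k\|\nu_k-\nu_k'\|$, and $\|\nu_k-\nu_k'\|\le2$. In $R_3$, terms with indices of the same parity are orthogonal. The terms of $R_5$ are independent and centered. So (4.1)–(4.3), (4.5) and (4.6) give
$$E|R_2|_*^2+E|R_3|_*^2+E|R_5|_*^2\le CJ\rho_n^2.$$

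Let $h_k$ be the $k$th term of $R_4$. We distinguish two cases.

Suppose first that $n^{1/(a+1)}\le q^{-1/a}$. Then $n\alpha(\ell)/\ell\le A$. Apply the two conditional bounds of Lemma 4.1 to $f_k$ and $e_k$ respectively. With (4.5), this gives
$$E|R_4|_*\le C\sqrt J\,\frac n\ell\Big(\alpha(\ell)+\ell\sqrt{\alpha(\ell)q}\Big)\le C\sqrt J\big(1+\sqrt{n\ell q}\big).$$

Suppose next that $q^{-1/a}<n^{1/(a+1)}$. Then $\delta_n=p^{\theta-(1+\theta)/a}<1$, which forces $a>1$. For $k\le k'$, the vector $h_k$ is centered and $\mathcal A_{k-2}$-measurable. Both $|h_k|_*$ and $|f_{k'}+e_{k'}|_*$ are at most $C\ell\sqrt J$. By Lemma 4.1,
$$|E\langle h_k,h_{k'}\rangle|=|E\langle h_k,f_{k'}+e_{k'}\rangle|\le CJ\ell^2\alpha\big((k'-k+1)\ell\big).$$
Summing gives $E|R_4|_*^2\le CJn\ell^{1-a}\le CJn\ell q$.

In both cases $E|R_4|_*\le C\sqrt J\rho_n$. By (4.1), the sums $R_2,\dots,R_5$ contribute at most $CJ\rho_n$ to the expected maximum over thresholds.

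**Step 5: between thresholds.** Both sums in the lemma are nondecreasing in $u$. Passing from the thresholds to all $u\in[0,1]$ therefore adds at most
$$\max_{|I|=1/M}\sum_iW_i^*\mathbf 1\{U_i^*\in I\}.$$
Each of these $M$ sums has mean at most $A^2N/M\le A^2$, because $U_i^*$ is uniform and independent of $W_i^*$. By Lemma 4.2(ii), the maximum has mean at most $CJ$. □

*Proof.* (Proof of Lemma 3.5) We first show that, for any numbers $\eta_i\ge0$,
$$E\sup_{0\le u\le1}\sum_iG_i\mathbf 1\{|U_i-u|\le\eta_i\}\le C\Big(p\sum_i\eta_i+J^{5/2}\rho_n\Big).\tag{4.8}$$

Assign $i$ to the class $\mathcal I_l$, where $l$ is the largest integer in $\{0,\dots,J\}$ with $\min(\eta_i,1)\le2^{-l}$. Then $2^{-l}\le2\eta_i+1/M$ for $i\in\mathcal I_l$. The contribution of $\mathcal I_l$ is at most
$$3\max_{|I|=2^{-l}}\sum_{i\in\mathcal I_l}G_i\mathbf 1\{U_i\in I\},$$
the maximum being over dyadic intervals.

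Apply Lemma 3.4 with $W_i=G_i\mathbf 1\{i\in\mathcal I_l\}$, and then Lemma 4.2(ii) to the independent pairs. The mean of this maximum is at most $C(p2^{-l}\#\mathcal I_l+J^{3/2}\rho_n)$. Summing over $l$ proves (4.8), since $N\le M$.

Almost surely, for all $y$,
$$H_i(y)=\int\mathbf 1\{Y_i\le y-b_it\}\,dH(t)=\int\mathbf 1\{U_i\le F^{X_i}(y-b_it)\}\,dH(t).$$
Put $\eta_i(t)=A(a_i^{\beta_1}+|b_it|^{\beta_2})$. When $G_i>0$, (H2) gives
$$\big|H_i(y)-\mathbf 1\{U_i\le F^x(y)\}\big|\le\int\mathbf 1\{|U_i-F^x(y)|\le\eta_i(t)\}\,dH(t).$$
Apply (4.8) for each $t$ and integrate. By (H4), $p\sum_i\int\eta_i\,dH\le CNr_n$. □

*Proof.* (Proof of Lemma 3.6) We use the theorem of Komlós, Major and Tusnády [20, Theorem 4]; see also [9, Theorem 4.4.3]. On one probability space there are independent uniform variables $U'_j$ and independent Brownian bridges $\mathbb B_j$ such that, for all $k\ge2$ and $z>0$,
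$$P\Big(\max_{m\le k}\sup_u\Big|\sum_{j\le m}\big(\mathbf 1\{U_j'\le u\}-u-\mathbb B_j(u)\big)\Big|>(C\log k+z)\log k\Big)\le Ce^{-cz},$$
with absolute constants. In particular, the supremum at time $k$ has mean at most $C\log^2(e+k)$.

Order the weights as $G^*_{(1)}\ge\dots\ge G^*_{(n)}$, breaking ties by index. The corresponding variables $U^*_{(j)}$ are independent, uniform, and independent of the weights. Attach bridges $\mathbb B_j$ to them as above, so that the variables and the bridges are jointly independent of the weights.

Conditioning on the weights shows that $\sum_jG^*_{(j)}\mathbb B_j=\sqrt{Q^*}\,\mathbb B$ for a standard bridge $\mathbb B$. When $Q^*=0$, take $\mathbb B=\mathbb B_1$. With $k(s)=\#\{i:G_i^*>s\}\le D^*/s$, we have
$$S_0^*(u)-\sqrt{Q^*}\,\mathbb B(u)=\int_0^A\sum_{j\le k(s)}\big(\mathbf 1\{U^*_{(j)}\le u\}-u-\mathbb B_j(u)\big)\,ds.$$
The function $t\mapsto\log^2(e+t)$ is concave on $[0,\infty)$, and $ED^*=N$. So the expected supremum is at most $C\int_0^A\log^2(e+N/s)\,ds\le CJ^2$. □

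*Proof.* (Proof of Lemma 3.7) Apply Lemma 3.4 at $u=1$, once with $W_i=G_i$ and once with $W_i=G_i^2$. The independent sums have variance at most $CN$, and $\rho_n\le2\sqrt N$. Hence
$$E|D-N|+E|Q-V|+E|Q^*-V|\le CJ^{3/2}\sqrt N.$$
Conclude with (3.1) and the inequality $|\sqrt t-\sqrt V|\le|t-V|/\sqrt V$. □

*Proof.* (Proof of Theorem 3.2) We give one example for each term. Let
$$\mathcal B=\{x':K(d(x,x')/a_n)\ge1/(2A)\},\qquad p_0=P(X\in\mathcal B).$$
By (H4), $p/A\le E[K_n]\le p_0+p/(2A)$, so $p/(2A)\le p_0\le p$. By (H3) and the monotonicity of $K$,
$$G_i\ge1/(2A^2)\quad\text{if }X_i\in\mathcal B\text{ and }i\ge n/2.\tag{4.9}$$
For independent observations, Chebyshev's inequality shows that the event
$$\mathcal E=\{|D-N|\le N/2,\ |Q-V|\le V/2\}$$
has probability at least $1-C/N$. On $\mathcal E$, we have $\sqrt V/2\le\Omega\le2\sqrt V$.

In Steps 1 and 2, each pair $(X_i,U_i)$ has law $\mu=P_X\otimes\mathrm{Unif}(0,1)$, and $Y_i=RU_i$ with $R\ge1$. Then (H2) holds. For $0<\eta\le1/2$, put
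$$I=(1/2,1/2+\eta],\qquad Z=\sum_iG_i(\mathbf 1\{U_i\in I\}-\eta).$$
As $R\to\infty$, the increment $T(R/2+R\eta)-T(R/2)$ converges almost surely to $Z/\Omega$, with $0/0=0$. Suppose that
$$P(|Z|/\Omega>3t)>2\kappa,\qquad P\big(|\mathbb B(1/2+\eta)-\mathbb B(1/2)|>t\big)\le\kappa.\tag{4.10}$$
Then, for large $R$ and under every coupling, $\sup_y|T(y)-\mathbb B(F^x(y))|>t$ with probability at least $\kappa$. Thus (4.10) implies $\sup_{\mathcal P}\Delta(T)\ge\kappa\min(1,t)$.

**Step 1: the sampling term.** Take independent pairs and $\eta=\epsilon/N$, where $\epsilon$ is a small constant. With probability at least $c\epsilon$, some $i\ge n/2$ has $(X_i,U_i)\in\mathcal B\times I$. On the intersection of this event with $\mathcal E$, (4.9) gives $Z\ge1/(2A^2)-2\epsilon$. Hence $Z/\Omega>3t$ there, with $t=c'/\sqrt N$ and $c'$ independent of $\epsilon$.

The bridge increment exceeds $t$ in absolute value with probability at most $2e^{-c'^2/(2\epsilon)}=o(\epsilon)$. Fixing $\epsilon$ small and then $n_0$ large gives (4.10). Therefore $\sup_{\mathcal P}\Delta(T)\ge cN^{-1/2}$.

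**Step 2: the dependence term.** Put $q_0=p_0^{1+\theta}$ and
$$\ell=\big\lfloor\min\{q_0^{-1/a},\,n^{1/(a+1)},\,p_0^{-\theta}\}\big\rfloor,\qquad\delta_0=p_0^\theta\ell,$$
$$\lambda=\max(q_0/\ell,\,1/n),\qquad m=\sqrt{q_0\ell/\lambda}=\min\big(\ell,\sqrt{nq_0\ell}\big).$$
Then $c\min(1,\delta_n)\le\delta_0\le1$, and
$$\lambda\ell\le\ell^{-a},\qquad n\lambda\ge1,\qquad N\delta_0/(2A)\le n\lambda m^2=nq_0\ell\le N\delta_0.\tag{4.11}$$

Let $m_0$ be a large constant, fixed below. For $n_0$ large, we have $m_0\le\ell\le n/4$. If $m<m_0$, then $\delta_0\le2Am_0^2/N$ and Step 1 suffices. So assume $m\ge m_0$, and set $\eta=2\delta_0/m$.

*The process.* Let $(\varepsilon_j)_{j\in\mathbb Z}$ be independent Bernoulli variables of mean $\lambda$, and put $L_i=\sum_{i-\ell<j\le i}\varepsilon_j$. Given $(\varepsilon_j)$, select each time $i$ independently with probability $(m/\ell)\min(1,L_i)$. The unconditional selection probability $\varpi$ satisfies $\varpi\le\lambda m=p_0\eta/2$.

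Given $(\varepsilon_j)$ and the selections, draw the pairs $(X_i,U_i)$ independently. Use the law
$$\mu_1=P_X(\cdot\mid\mathcal B)\otimes\mathrm{Unif}(I)$$
at selected times, and $\mu_0=(\mu-\varpi\mu_1)/(1-\varpi)$ at the others. The bound on $\varpi$ shows that $\mu_0$ is a probability measure with $\mu_0\le2\mu$. The sequence is stationary, with marginal law $\mu$.

*Verification of (H5).* We have $\alpha(k)=0$ for $k\ge\ell$. Replacing the $\varepsilon_j$, $j\le0$, by zero makes the observations at positive times independent of the past. It changes them with probability at most $\lambda\ell$. Hence $\alpha(k)\le2\lambda\ell\le2k^{-a}$ for $k<\ell$.

*Verification of (H6).* Two given times are both selected with probability at most $\lambda\ell(m/\ell)^2=q_0$. Write $\phi=\phi_x(r)$ and $z=\min(1,\phi/p_0)$. The joint ball probability is at most
$$4\phi^2+4\phi z\varpi+z^2q_0\le9\phi^{1+\theta}.$$

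*Fluctuations of $Z$.* Since each summand of $Z$ is centered,
$$Z':=E\big(Z\mid(\varepsilon_j)\big)=\frac m\ell\sum_ic_i\big(\min(1,L_i)-E\min(1,L_i)\big),$$
where
$$c_i=\frac{(1-\eta)E(G_i\mid X_i\in\mathcal B)}{1-\varpi}.$$
Here $0\le c_i\le C$, and $c_i\ge c$ for $i\ge n/2$ by (4.9). Define $Z''$ in the same way, with $L_i$ in place of $\min(1,L_i)$.

Conditional independence gives $E(Z-Z')^2\le V\eta\le CN\delta_0/m_0$. Next, $E(L_i-1)_+^2\le(\lambda\ell)^2$, and $L_i,L_j$ are independent for $|i-j|\ge\ell$. So (4.11) gives
$$E(Z'-Z'')^2\le C(m/\ell)^2n\ell(\lambda\ell)^2\le CN\delta_0m_0^{-a}.$$

Finally, $Z''=\sum_jd_j(\varepsilon_j-\lambda)$ has at most $2n$ nonzero coefficients. All lie in $[0,Cm]$, and at least $n/4$ of them exceed $cm$. By (4.11),
$$EZ''^2\ge cN\delta_0,\qquad EZ''^4\le C\big((n\lambda m^2)^2+n\lambda m^4\big)\le C(N\delta_0)^2.$$
The Paley–Zygmund inequality gives $P(|Z''|\ge c_1\sqrt{N\delta_0})\ge c_1$, where the constant $c_1>0$ does not depend on $m_0$.

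By Markov's inequality for $D$ and $Q$, there is a constant $C_1$ with $P(\Omega>C_1\sqrt N)\le c_1/4$. For $m_0$ large, Chebyshev's inequality for $Z-Z''$ now yields
$$P\big(|Z|/\Omega\ge c_1\sqrt{\delta_0}/(2C_1)\big)\ge c_1/2.$$
The bridge increment has variance at most $\eta\le2\delta_0/m_0$. After increasing $m_0$, (4.10) holds with $t=c\sqrt{\delta_0}$ and $\kappa=c_1/5$. Hence $\sup_{\mathcal P}\Delta(T)\ge c\min(1,\sqrt{\delta_n})$.

**Step 3: the bias term.** Take independent pairs of law $\mu$, and put
$$h(x')=\tfrac14\min(1,d(x,x')^{\beta_1}),\qquad Y_i=R(U_i-h(X_i)).$$
This sequence belongs to $\mathcal P$ for $R\ge1$. As $R\to\infty$, $T(R/2)$ converges almost surely to $(Z_0+Z_1)/\Omega$, where
$$Z_0=\sum_iG_i\big(\mathbf 1\{U_i\le\tfrac12\}-\tfrac12\big),\qquad Z_1=\sum_iG_i\mathbf 1\{\tfrac12<U_i\le\tfrac12+h(X_i)\}.$$
We have $EZ_0^2=V/4$, $Z_1\ge0$, $EZ_1=Nr_n'/4$ and $\operatorname{Var}Z_1\le A\,EZ_1$.

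By Step 1, we may assume that $Nr_n'$ exceeds a large constant. Then, with probability at least $1/2$, the event $\mathcal E$ holds, $|Z_0|\le2\sqrt V$ and $Z_1\ge Nr_n'/8$.

Given the covariates, $Z_0/\Omega$ is symmetric, so $E\arctan(Z_0/\Omega)=0$. Since $\arctan$ is increasing, with derivative bounded below on $[-4,5]$,
$$E\arctan\big((Z_0+Z_1)/\Omega\big)\ge c\min(1,\sqrt Nr_n').$$
On the other hand, $E\arctan\mathbb B(1/2)=0$ and $|\arctan s-\arctan t|\le\pi\min(1,|s-t|)$. Letting $R\to\infty$ gives $\sup_{\mathcal P}\Delta(T)\ge c\min(1,\sqrt Nr_n')$.

The three steps together prove the theorem. □
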